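\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage{mathrsfs,cite}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\E}{\mathbb{E}}

\title{A universal rounding theorem for primal-dual augmented Lagrangian methods with local search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study primal-dual augmented Lagrangian methods for nonconvex quadratic problems with cone constraints in the case
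when subproblems are solved only locally. Our main result, which we call a universal rounding theorem, shows that such
methods are as powerful as Gaussian rounding of the semidefinite relaxation. For any bounded upper semicontinuous loss we
construct an augmented Lagrangian for which the average loss of the iterates exceeds the Gaussian one by an arbitrarily
small amount, no matter which local minimizers are found. In particular, the signs of the iterates approach the
Goemans-Williamson ratio for the maximum cut problem after a number of local searches that does not depend on the graph.
The inequality behind this theorem also applies to methods whose only variable parameters are multipliers. We prove that
the mean squared constraint violation of the classical method of multipliers is asymptotically at most twice the Gaussian
variance of the constraints, and that a small separable perturbation of the exponential multiplier method approaches
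the optimal ratio $2/\pi$ for maximization of a convex quadratic form over the cube.
\end{abstract}

\section{Introduction}

Convergence theory of primal-dual penalty and augmented Lagrangian methods for nonconvex problems consists of two parts.
If subproblems are solved globally, then one can prove convergence to globally optimal solutions
\cite{BirginFloudasMartinez,LuoSunLi,WangLi2009,BurachikKayaPrice}. Results of this kind were unified by Dolgopolik
\cite{Dolgopolik}, whose universal convergence theorem allows a nonvanishing error in the optimal values of subproblems.
If subproblems are solved locally, as they usually are in practice, then one obtains first or second order stationarity
of limit points \cite{BirginMartinez,AndreaniEtAl,Sahin}, which says nothing about the value of the objective function.
Nevertheless, it is pointed out in \cite{Dolgopolik}, with reference to numerical experiments such as those in
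\cite{BurachikKayaPrice}, that primal-dual methods driven by local search at times find much better points than dedicated
solvers do. One is led to ask what these methods can \textit{guarantee}, when no control over the choice of local
minimizers is available.

For problems with quadratic data there is a natural benchmark. One solves the semidefinite relaxation, draws a Gaussian
vector whose covariance matrix is the computed solution, and maps this vector to the feasible region. Such
\textit{Gaussian rounding} gives the ratio $\alpha_{GW} = 0.878\ldots$ for the maximum cut problem
\cite{GoemansWilliamson} and the ratio $2/\pi$ for maximization of a convex quadratic form over the cube
\cite{Rietz,Nesterov}. It is NP-hard to improve the second ratio \cite{BrietRegevSaket}. The same is true for the first
one under the unique games conjecture \cite{KKMO} and, according to the recent preprint \cite{OpenAI}, unconditionally.

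Our goal is to show that primal-dual methods with local search reach this benchmark. We prove a \textit{universal
rounding theorem}, in which an arbitrary smooth loss function is converted into an explicit augmenting term. The iterates
of the resulting method have average loss at most that of Gaussian rounding, up to an arbitrarily small error. The method
uses no randomness, works in the original variables, and needs only approximate second order stationary points of the
merit function. The relaxation need not be exact, and no constraint qualification is imposed. The proof rests on the
observation that the Ornstein-Uhlenbeck operator of a Gaussian measure, applied to a merit function, is nonnegative at
each of its local minimizers. This inequality takes over the role that the weak duality plays in \cite{Dolgopolik}.

We apply this approach to three methods. (i)~For the maximum cut problem we obtain a merit function consisting of vertex
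and edge terms, for which the signs of the iterates attain the ratio $\alpha_{GW} - \varepsilon$ after a number of
iterations that depends only on $\varepsilon$. (ii)~For the unmodified Hestenes-Powell-Rockafellar method with any fixed
penalty parameter we bound the mean squared constraint violation by twice the Gaussian variance of the constraints.
Damping of the multiplier update brings the factor $2$ arbitrarily close to the best possible factor $1$. As a
consequence, this method with a small penalty parameter approximates the maximum cut with a ratio close to $3/5$, and
close to $2/3$ with damping. (iii)~We construct a separable perturbation of the exponential multiplier method
\cite{TsengBertsekas} that attains the ratio $2/\pi - \varepsilon$ on the $d$-dimensional cube in
$O(\varepsilon^{-4} \ln d)$ iterations.

The closest earlier results concern the Burer-Monteiro factorization \cite{BurerMonteiro}, in which every binary variable
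is replaced by a unit vector in $\mathbb{R}^k$. Montanari \cite{Montanari} and Mei et al. \cite{Mei} estimated the value
of its local maximizers; for the maximum cut problem it is at least $1 - 1/(k - 1)$ times the value of the relaxation
\cite{Mei}. The idea of testing a Hessian along Gaussian directions built from a solution of the relaxation is taken from
\cite{Mei}. For convex quadratic forms, sharp ratios for local optimization followed by the best hyperplane cut were found
in \cite{SharpCurvature}, the ratio for $k = 2$ being $4/\pi^2$. These results deal with a single local search in a lifted
space and give nothing for $k = 1$. We show that updates of the dual parameters can replace both the lifting and the
random hyperplane. The analysis of augmented Lagrangian methods for factorized problems in \cite{DingLuYang} assumes that
$k$ is at least the rank of a solution of the relaxation, in which case there is nothing to round.

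Our augmenting term is the standard solution of Stein's equation \cite{Barbour,Gotze}. The use of local search for an
auxiliary function is known as non-oblivious local search \cite{Khanna}. The fact that averages of rank one matrices
produced by a primal-dual iteration solve a semidefinite program is familiar from \cite{KleinLu,Hazan,Yurtsever}, and
Gaussian rounding of a \textit{given} solution of the relaxation was derandomized by other means in \cite{MahajanRamesh}.
What is new, to the best of our knowledge, is that the local minimizers themselves carry out the rounding.

In Section~\ref{sect:Scheme} we describe the class of problems and prove the basic inequality for local minimizers.
The universal rounding theorem is proved in Section~\ref{sect:Universal}. Section~\ref{sect:Applications} deals with
the maximum cut problem (Subsection~\ref{subsect:MaxCut}), the classical method of multipliers
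(Subsection~\ref{subsect:Classical}), and the perturbed exponential multiplier method
(Subsection~\ref{subsect:Exponential}).

\section{Duality scheme and Gaussian rounding}
\label{sect:Scheme}

Let $X = \mathbb{R}^{d \times r}$ be endowed with the Frobenius inner product and norm. The main case is $r = 1$, that is,
$X = \mathbb{R}^d$. Let $C, A_1, \ldots, A_m$ be symmetric $d \times d$ matrices, $b \in \mathbb{R}^m$, and
$K \subseteq \mathbb{R}^m$ be a closed convex cone with polar cone $K^*$. Put
$\mathcal{A} Y = (\langle A_i, Y \rangle)_{i = 1}^m$. We consider the problem
\[
  \min \: f(x) := \langle C, x x^T \rangle \quad \text{subject to} \quad G(x) := \mathcal{A}(x x^T) - b \in K.
  \eqno{(\mathcal{P})}
\]
A quadratic problem with linear terms takes this form, if one multiplies these terms by a new variable whose square is
constrained to be $1$. \textit{The semidefinite relaxation} of $(\mathcal{P})$ is the problem
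\[
  \min \: \langle C, Y \rangle \quad \text{subject to} \quad
  Y \in \mathcal{Y} := \{ Y \succeq 0 \mid \mathcal{A} Y - b \in K \}. \eqno{(\mathcal{R})}
\]
We write $\vartheta_*$ for its optimal value, $\mathcal{Y}_*$ for its solution set, and
$\rho(Y) = \dist(\mathcal{A} Y - b, K)$ for its infeasibility measure. The only assumption on the problem is the
following one.

\begin{assumption} \label{as:Bounded}
The set $\mathcal{Y}$ is nonempty and bounded.
\end{assumption}

For $Y \succeq 0$ let $\xi_Y \in X$ be a random matrix whose columns are independent centered Gaussian vectors with
covariance $Y / r$. Then $\E\, \xi_Y \xi_Y^T = Y$. Thus, for $Y \in \mathcal{Y}_*$ the point $\xi_Y$ has expected objective
value $\vartheta_*$ and satisfies the constraints in expectation. Its deviation from them is described by the symmetric
bilinear form
\[
  \Gamma(Y, Z) = \frac{2}{r} \sum_{i = 1}^m \tr(A_i Y A_i Z),
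\]
which is nonnegative for $Y, Z \succeq 0$. Namely, by the formula for the variance of a Gaussian quadratic form one has
\begin{equation} \label{eq:Variance}
  \E \| G(\xi_Y) - \E G(\xi_Y) \|^2 = \Gamma(Y, Y).
\end{equation}

Our estimates are expressed via a number $B \ge 1$ that bounds $\| b \|$ and the spectral norm of $C$ and satisfies
\begin{equation} \label{eq:B}
  \tr Y \le B (1 + \rho(Y)), \quad \Gamma(Y, Z) \le B (1 + \rho(Y)) (1 + \rho(Z)) \quad \forall Y, Z \succeq 0.
\end{equation}
Such a number exists. Indeed, if $\tr Y_k / (1 + \rho(Y_k)) \to \infty$ for some $Y_k \succeq 0$, then any limit point $Z$
of $\{ Y_k / \tr Y_k \}$ satisfies $Z \succeq 0$, $\tr Z = 1$, and $\mathcal{A} Z \in K$. Hence $Z$ is a recession
direction of $\mathcal{Y}$, contrary to Assumption~\ref{as:Bounded}. This gives the first inequality, and the second one
follows from it after an increase of $B$.

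The Hestenes-Powell-Rockafellar augmented Lagrangian for $(\mathcal{P})$ has the form
\[
  \mathscr{L}(x, \lambda, c) = f(x) + \frac{1}{2c} \Big[ \dist(\lambda + c G(x), K)^2 - \| \lambda \|^2 \Big],
  \quad \lambda \in \mathbb{R}^m, \: c > 0.
\]
By \eqref{eq:B} it is bounded below by a positive multiple of $\| x \|^4$ for large $\| x \|$. In the spirit of the general
duality scheme from \cite{Dolgopolik}, we work with merit functions $F = \mathscr{L}(\cdot, \lambda, c) + \psi$, where
$\psi$ is a smooth function that may depend on further parameters. Since $F$ need not be twice differentiable, we describe
the output of local search as follows.

\begin{definition}
Let $\varepsilon \ge 0$. A point $x$ is called \textit{$\varepsilon$-stationary} (of the second order) for a function
$F \colon X \to \mathbb{R}$, if for any $C^2$ function $U$ such that $U(x) = F(x)$ and $U \ge F$ near $x$ one has
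$\| \nabla U(x) \| \le \varepsilon$ and $\nabla^2 U(x) \succeq - \varepsilon I$.
\end{definition}

Every local minimizer is $0$-stationary. If $F \in C^2$, which is the case for $K = \{ 0 \}$, then it suffices to check
the two inequalities for $U = F$. One then recovers the usual termination condition of second order methods
\cite{NesterovPolyak}.

\textit{The Ornstein-Uhlenbeck operator} associated with a matrix $Y \succeq 0$ is defined by
\[
  \mathcal{T}_Y U(x) = \frac{1}{2} \E\, \nabla^2 U(x)[\xi_Y, \xi_Y] - \frac{1}{2} \langle \nabla U(x), x \rangle.
\]
It allows one to compare a stationary point with an arbitrary matrix $Y$, however far from $x x^T$ this matrix may be.

\begin{lemma} \label{lem:Basic}
Let $\psi \in C^2$, a point $x$ be $\varepsilon$-stationary for $\mathscr{L}(\cdot, \lambda, c) + \psi$, and
$\widehat{\lambda} = \Pi_{K^*}(\lambda + c G(x))$, where $\Pi$ stands for the metric projection. Then for any
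$Y \succeq 0$ one has
\[
  \langle C + \mathcal{A}^* \widehat{\lambda}, x x^T - Y \rangle
  \le c\, \Gamma(Y, x x^T) + \mathcal{T}_Y \psi(x) + \frac{\varepsilon}{2} \big( \tr Y + \| x \| \big).
\]
\end{lemma}

\begin{proof}
Put $k = \Pi_K(\lambda + c G(x))$. By Moreau's decomposition $\lambda + c G(x) - k = \widehat{\lambda}$. The function
\[
  U(z) = f(z) + \frac{1}{2c} \Big[ \| \lambda + c G(z) - k \|^2 - \| \lambda \|^2 \Big] + \psi(z)
\]
majorizes the merit function and coincides with it at $x$. Since $\E \| \xi_Y \|^2 = \tr Y$, it follows that
$\mathcal{T}_Y U(x) \ge - \varepsilon (\tr Y + \| x \|) / 2$.

The operator $\mathcal{T}_Y$ maps a quadratic form $\langle Q, x x^T \rangle$ to $\langle Q, Y - x x^T \rangle$. Hence by
the chain rule
\[
  \mathcal{T}_Y U(x) = \langle C + \mathcal{A}^* \widehat{\lambda}, Y - x x^T \rangle
  + \frac{c}{2} \sum_{i = 1}^m \E \langle 2 A_i x, \xi_Y \rangle^2 + \mathcal{T}_Y \psi(x).
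\]
It remains to note that $\E \langle A_i x, \xi_Y \rangle^2 = \tr(A_i Y A_i x x^T) / r$.
\end{proof}

We call $\ell \colon X \to [0, 1]$ \textit{a smooth loss}, if $\ell \in C^2$ and the operator norm of $\nabla^2 \ell$ is
bounded on $X$. The next lemma is a standard tool of Stein's method \cite{Barbour,Gotze}. We include its short proof,
because we need it for singular matrices $Y$ as well.

\begin{lemma} \label{lem:Stein}
Let $\ell$ be a smooth loss with $\| \nabla^2 \ell \| \le B$ on $X$, and let $Y \succeq 0$. Then the function
\begin{equation} \label{eq:Potential}
  \psi_{\ell, Y}(x) = \int_0^1 \frac{\E \ell(\sqrt{t}\, x + \sqrt{1 - t}\, \xi_Y) - \E \ell(\xi_Y)}{t} \, dt
\end{equation}
is Lipschitz continuous, belongs to $C^2$, and for all $x \in X$ satisfies
\[
  \| \nabla^2 \psi_{\ell, Y}(x) \| \le B, \quad \mathcal{T}_Y \psi_{\ell, Y}(x) = \E \ell(\xi_Y) - \ell(x).
\]
\end{lemma}

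\begin{proof}
The gradient of $\ell$ is bounded, since $\ell$ and $\nabla^2 \ell$ are bounded. Therefore the integrand is
$O(t^{-1/2})$, and one can differentiate under the integral sign. With $z_t = \sqrt{t}\, x + \sqrt{1 - t}\, \xi_Y$ one gets
\[
  \nabla \psi_{\ell, Y}(x) = \int_0^1 t^{-1/2}\, \E \nabla \ell(z_t) \, dt, \quad
  \nabla^2 \psi_{\ell, Y}(x) = \int_0^1 \E \nabla^2 \ell(z_t) \, dt,
\]
which proves all claims but the last one. Gaussian integration by parts gives
\[
  \frac{d}{dt} \E \ell(z_t) = \frac{1}{2 \sqrt{t}} \E \langle \nabla \ell(z_t), x \rangle
  - \frac{1}{2} \E\, \nabla^2 \ell(z_t)[\xi', \xi'] \quad \forall t \in (0, 1),
\]
where $\xi'$ is an independent copy of $\xi_Y$. Integrating over $(0, 1)$ one obtains
$\ell(x) - \E \ell(\xi_Y) = - \mathcal{T}_Y \psi_{\ell, Y}(x)$.
\end{proof}

\section{Primal-dual method with local search and its convergence analysis}
\label{sect:Universal}

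By Lemma~\ref{lem:Stein} any local minimizer $x$ of $\psi_{\ell, Y}$ satisfies $\ell(x) \le \E \ell(\xi_Y)$. This alone is
not enough, because a solution of the relaxation is not known. We therefore add a small multiple of $\psi_{\ell, Y}$ to the
augmented Lagrangian and treat $Y$ as one more parameter of the merit function. The resulting method is given in
Algorithm~\ref{alg:Universal}. Its multiplier update is the Hestenes-Powell one with a forgetting factor. Step~1 can always
be carried out, since the merit function is continuous and coercive.

\begin{algorithm}
\caption{Primal-dual method with local search}
\label{alg:Universal}

\textbf{Initialization.} Fix $\delta \in (0, 1/2]$ and set $c = \delta^2$, $\eta = \delta^3$, $Y_0 = 0$,
$\lambda_0 = - (1 - \eta) b / \delta$, and $n = 0$.

\textbf{Step 1. Local search.} Select a smooth loss $\ell_n$ and compute any $\delta^2$-stationary point $x_n$ of the
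function
\[
  \mathscr{L}(\cdot, \lambda_n, c) + \delta \psi_{\ell_n, Y_n}(\cdot).
\]

\textbf{Step 2. Dual step.} Set
\[
  \lambda_{n + 1} = (1 - \eta) \big( \lambda_n + c G(x_n) \big), \quad Y_{n + 1} = (1 - \eta) Y_n + \eta x_n x_n^T.
\]
Replace $n$ with $n + 1$ and return to \textbf{Step 1}.
\end{algorithm}

In most applications the loss $\ell_n$ is the same for all $n$, but it is allowed to depend on the previous iterates.

\begin{theorem}[universal rounding theorem] \label{thrm:Universal}
Let $\{ (x_n, \lambda_n, Y_n) \}$ be any sequence generated by Algorithm~\ref{alg:Universal}, and let $B$ be so large that
$\| \nabla^2 \ell_n \| \le B$ on $X$ for all $n$. Put $M = 410 B^5$. Then
\begin{equation} \label{eq:NearOptimal}
  \langle C, Y_n \rangle \le \vartheta_* + M \delta, \quad \rho(Y_n)^2 \le M \delta \quad \forall n \ge \delta^{-5},
\end{equation}
and
\begin{equation} \label{eq:Rounding}
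  \frac{1}{N} \sum_{n = 0}^{N - 1} \ell_n(x_n) \le \frac{1}{N} \sum_{n = 0}^{N - 1} \E \ell_n(\xi_{Y_n}) + M \delta
  \quad \forall N \ge \delta^{-6}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Part 1. One iteration.} Denote $\psi_n = \psi_{\ell_n, Y_n}$ and consider the convex function
\[
  H(Y) = \langle C, Y \rangle + \frac{1}{2 \delta} \rho(Y)^2, \quad
  \nabla H(Y) = C + \frac{1}{\delta} \mathcal{A}^* \Pi_{K^*}(\mathcal{A} Y - b).
\]
Since $c = \eta / \delta$, by induction one has $\lambda_n = (1 - \eta)(\mathcal{A} Y_n - b) / \delta$ and
$\lambda_n + c G(x_n) = (\mathcal{A} Y_{n + 1} - b) / \delta$. Consequently, the matrix
$C + \mathcal{A}^* \widehat{\lambda}$ from Lemma~\ref{lem:Basic} is equal to $\nabla H(Y_{n + 1})$. Furthermore,
\[
  x_n x_n^T - Y = (Y_{n + 1} - Y) + \frac{1 - \eta}{\eta} (Y_{n + 1} - Y_n).
\]
By convexity $\langle \nabla H(Y_{n + 1}), Y_{n + 1} - Z \rangle \ge H(Y_{n + 1}) - H(Z)$ for any $Z$. Applying this
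inequality with $Z = Y$ and $Z = Y_n$, along with Lemma~\ref{lem:Basic} and the bound $\| x_n \| \le 1 + \| x_n \|^2$,
one obtains
\begin{equation} \label{eq:Master}
  H(Y_{n + 1}) \le (1 - \eta) H(Y_n) + \eta H(Y) + \eta e_n(Y) \quad \forall Y \succeq 0,
\end{equation}
where
\[
  e_n(Y) = \delta\, \mathcal{T}_Y \psi_n(x_n) + \delta^2 \Gamma(Y, x_n x_n^T)
  + \frac{\delta^2}{2} \big( \tr Y + 1 + \| x_n \|^2 \big).
\]

\textbf{Part 2. Comparison with an optimal matrix.} Fix $Y_* \in \mathcal{Y}_*$ and an arbitrary $N \in \mathbb{N}$, and
put $P = 1 + \max_{n \le N} \rho(Y_n)$. By \eqref{eq:B} for all $n \le N$ one has $\tr Y_n \le B P$ and
$|\langle C, Y_n \rangle| \le B^2 P$, while $\tr Y_* \le B$ and $|\vartheta_*| \le B^2$. The operators
$\mathcal{T}_{Y_*}$ and $\mathcal{T}_{Y_n}$ differ only in their second order terms. Hence by Lemma~\ref{lem:Stein}
\[
  \mathcal{T}_{Y_*} \psi_n(x_n) \le \mathcal{T}_{Y_n} \psi_n(x_n) + \frac{B}{2} (\tr Y_* + \tr Y_n) \le 2 B^2 P,
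\]
and therefore
\[
  e_n(Y_*) \le \delta \big( 3 B^2 P + \Gamma(Y_*, x_n x_n^T) + \| x_n \|^2 \big) \quad \forall n \le N.
\]
Let us iterate \eqref{eq:Master} with $Y = Y_*$. Note that $H(Y_*) = \vartheta_*$,
\[
  H(Y_0) - \vartheta_* \le \frac{B^2}{2 \delta} + B^2 \le \frac{B^2}{\delta}, \quad
  Y_n = \sum_{k = 0}^{n - 1} \eta (1 - \eta)^{n - 1 - k} x_k x_k^T.
\]
Hence for all $n \le N$ one gets
\begin{equation} \label{eq:HBound}
\begin{split}
  H(Y_n) - \vartheta_* &\le (1 - \eta)^n \frac{B^2}{\delta} + \delta \big( 3 B^2 P + \Gamma(Y_*, Y_n) + \tr Y_n \big)
  \\
  &\le (1 - \eta)^n \frac{B^2}{\delta} + 5 B^2 P \delta.
\end{split}
\end{equation}
Since $\vartheta_* - \langle C, Y_n \rangle \le 2 B^2 P$ and $\delta \le 1/2$, it follows that
\begin{equation} \label{eq:RhoBound}
  \rho(Y_n)^2 = 2 \delta \big( H(Y_n) - \langle C, Y_n \rangle \big) \le 2 B^2 (1 - \eta)^n + 9 B^2 P \delta.
\end{equation}
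Taking the maximum over $n \le N$ gives $(P - 1)^2 \le 7 B^2 P$. Thus, $P \le 9 B^2$ regardless of $N$. If
$n \ge \delta^{-5}$, then $(1 - \eta)^n \le e^{-1/\delta^2} \le \delta^2$, and \eqref{eq:NearOptimal} follows from
\eqref{eq:HBound} and \eqref{eq:RhoBound}.

\textbf{Part 3. Comparison with the current matrix.} Let $N \ge \delta^{-6}$. Put $Y = Y_n$ in \eqref{eq:Master}, apply
Lemma~\ref{lem:Stein}, and sum over $n < N$. This yields
\begin{multline} \label{eq:Summed}
  \sum_{n < N} \big( \ell_n(x_n) - \E \ell_n(\xi_{Y_n}) \big) \le \frac{H(Y_0) - H(Y_N)}{\delta^4}
  \\
  + \delta \sum_{n < N} \Big( \Gamma(Y_n, x_n x_n^T) + \frac{\tr Y_n + 1 + \| x_n \|^2}{2} \Big).
\end{multline}
Here $H(Y_0) - H(Y_N) \le B^2 / (2 \delta) + B^2 P \le 5 B^4 / \delta$. The rule for updating $Y_n$ and the nonnegativity
of $\Gamma$ imply that
\begin{align*}
  \tr Y_{n + 1} &= (1 - \eta) \tr Y_n + \eta \| x_n \|^2,
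  \\
  \Gamma(Y_{n + 1}, Y_{n + 1}) &\ge (1 - 2 \eta) \Gamma(Y_n, Y_n) + \eta \Gamma(Y_n, x_n x_n^T).
\end{align*}
Summing these relations and using the bounds $1 / \eta \le N$ and $\Gamma(Y_n, Y_n) \le B P^2$ one gets
\[
  \sum_{n < N} \| x_n \|^2 \le 2 N B P, \quad \sum_{n < N} \Gamma(Y_n, x_n x_n^T) \le 3 N B P^2.
\]
Therefore the right-hand side of \eqref{eq:Summed} does not exceed
$5 B^4 \delta^{-5} + 5 B P^2 \delta N \le 410 B^5 \delta N$, which proves \eqref{eq:Rounding}.
\end{proof}

The quality of a rounded point is usually a discontinuous function of the point being rounded. The following corollary
covers such functions.

\begin{corollary} \label{crlr:USC}
Let $\omega \colon X \to \mathbb{R}$ be bounded and upper semicontinuous, and let $\varepsilon > 0$. Then there is a smooth
loss $\ell$ such that for any sufficiently small $\delta$ every sequence generated by Algorithm~\ref{alg:Universal} with
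$\ell_n \equiv \ell$ satisfies
\[
  \frac{1}{N} \sum_{n = 0}^{N - 1} \omega(x_n) \le \sup_{Y \in \mathcal{Y}_*} \E \omega(\xi_Y) + \varepsilon
  \quad \forall N \ge \delta^{-6}.
\]
\end{corollary}

\begin{proof}
After an affine change of $\omega$ one can suppose that $0 \le \omega \le 1/2$ and $\varepsilon \le 1$. Denote the supremum
by $\omega_*$. The Lipschitz continuous functions $\omega_k(x) = \sup_y (\omega(y) - k \| x - y \|)$ decrease to $\omega$
pointwise. Hence the relatively open sets
$\{ Y \in \mathcal{Y}_* \mid \E \omega_k(\xi_Y) < \omega_* + \varepsilon / 3 \}$ increase and cover the compact set
$\mathcal{Y}_*$, and one of them is equal to $\mathcal{Y}_*$. By mollifying the corresponding function $\omega_k$ and adding
a constant one obtains a smooth loss $\ell$ with $\omega_k \le \ell \le \omega_k + \varepsilon / 3$.

Fix $B$ for this loss. By \eqref{eq:B}, \eqref{eq:NearOptimal}, and compactness, the distance from $Y_n$ to
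$\mathcal{Y}_*$ tends to zero as $\delta \to 0$, uniformly in $n \ge \delta^{-5}$ and in the choice of stationary points.
The remaining indices form a fraction of at most $2 \delta$ of all indices $n < N$. Since the function
$Y \mapsto \E \ell(\xi_Y)$ is continuous, the claim follows from \eqref{eq:Rounding}.
\end{proof}

If the loss is treated as a dual parameter too, then the inequality turns into convergence of the empirical distribution
of the iterates.

\begin{corollary} \label{crlr:Equidistribution}
Let $\mathcal{Y}_* = \{ Y_* \}$, and let $u \colon X \to \mathbb{R}^J$ be a $C^2$ map with compact support such that
$\| u(\cdot) \| \le 1/2$. In Algorithm~\ref{alg:Universal} take $\ell_n = 1/2 + \langle p_n, u \rangle$, where $p_0 = 0$
and $p_{n + 1}$ is the projection of $p_n + \delta (u(x_n) - \E u(\xi_{Y_n}))$ onto the unit ball. Then
\[
  \frac{1}{N} \sum_{n = 0}^{N - 1} u(x_n) \to \E u(\xi_{Y_*}) \quad \text{as } \delta \to 0,
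\]
uniformly in $N \ge \delta^{-6}$ and in the choice of stationary points. In particular, the empirical distribution of the
iterates can be brought into any prescribed weak neighbourhood of the law of $\xi_{Y_*}$.
\end{corollary}

\begin{proof}
We use the standard estimate for the online gradient method \cite{Zinkevich}. Put $v_n = u(x_n) - \E u(\xi_{Y_n})$, so
that $\| v_n \| \le 1$. For any $p$ from the unit ball one has
\[
  \| p_{n + 1} - p \|^2 \le \| p_n - p \|^2 + 2 \delta \langle v_n, p_n - p \rangle + \delta^2.
\]
The Hessians of $\ell_n$ are bounded by a constant that depends only on $u$, and
$\langle v_n, p_n \rangle = \ell_n(x_n) - \E \ell_n(\xi_{Y_n})$. Summing over $n < N$, applying \eqref{eq:Rounding}, and
maximizing over $p$ one gets $\| N^{-1} \sum_{n < N} v_n \| \le (M + 1) \delta$. As in the previous proof, the average of
$\E u(\xi_{Y_n})$ tends to $\E u(\xi_{Y_*})$. The last claim holds, because $C^2$ functions with compact support generate
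the weak topology on the set of probability measures on $X$.
\end{proof}

\begin{remark} \label{rmrk:Local}
Formula \eqref{eq:Potential} is linear in $\ell$. If $\ell$ is a sum of terms each of which depends on a few rows of $x$,
then $\psi_{\ell, Y}$ is a sum of terms that depend on the same rows and on the corresponding principal submatrices of
$Y$. Only these entries of $Y_n$ have to be stored. The method never factorizes a matrix $Y_n$ and never samples from a
Gaussian distribution.
\end{remark}

\section{Applications}
\label{sect:Applications}

We first apply Theorem~\ref{thrm:Universal} directly. Then we turn to two situations in which the matrix parameter can be
dropped altogether, so that one obtains guarantees for multiplier methods of the usual form. Below $\sign 0 = 1$, and
the sign of a vector is taken coordinate-wise.

\subsection{Maximum cut problem}
\label{subsect:MaxCut}

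Let $W$ be a symmetric $d \times d$ matrix of nonnegative edge weights with zero diagonal. Suppose that
$w_i := \sum_j W_{ij} > 0$ for all $i$ and $\sum_i w_i = 1$. Put
\[
  \cut(z) = \frac{1}{2} \Big( 1 - \sum_{i, j} W_{ij} z_i z_j \Big), \quad z \in [-1, 1]^d.
\]
For $z \in \{ -1, 1 \}^d$ this is the fraction of the total weight that is cut by the partition $z$. We use the scaled
variables $x_i = \sqrt{w_i}\, z_i$ and write the maximum cut problem as $(\mathcal{P})$ with $r = 1$, $K = \{ 0 \}$, and
\begin{equation} \label{prob:MaxCut}
  f(x) = \sum_{i, j} W_{ij} z_i z_j, \quad G_i(x) = \sqrt{w_i}\, (z_i^2 - 1), \quad z_i = x_i / \sqrt{w_i}.
\end{equation}
The number $s_* = (1 - \vartheta_*) / 2 \le 1$ is an upper bound for the maximum cut. In this case one has
\[
  |f(x)| \le \| x \|^2, \quad \| b \| = 1, \quad \tr Y = \langle b, \mathcal{A} Y \rangle, \quad
  \Gamma(Y, Z) = 2 \langle \mathcal{A} Y, \mathcal{A} Z \rangle.
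\]
Therefore any $B \ge 2$ meets the requirements of Section~\ref{sect:Scheme}, whatever the graph is.

Fix a $C^{\infty}$ function $\chi \colon \mathbb{R} \to [0, 1]$ that is equal to $0$ on $(- \infty, 0]$, is equal to $1$ on
$[1, + \infty)$, and satisfies $|\chi'| \le 2$. For $\tau \in (0, 1)$ define
\[
  \ell(x) = 1 - \sum_{i, j} W_{ij}
  \Big( \chi(z_i / \tau) \chi(- z_j / \tau) + \chi(- z_i / \tau) \chi(z_j / \tau) \Big).
\]
Then
\begin{equation} \label{eq:Sandwich}
  \cut(\sign x) - 2 \sum_{i \colon |z_i| < \tau} w_i \le 1 - \ell(x) \le \cut(\sign x).
\end{equation}
The quantity $|\nabla^2 \ell(x)[v, v]|$ is at most an absolute constant times
\[
  \tau^{-2} \sum_{i, j} W_{ij} \Big( \frac{v_i^2}{w_i} + \frac{v_j^2}{w_j} \Big) = 2 \tau^{-2} \| v \|^2.
\]
Thus, $\ell$ is a smooth loss, and Theorem~\ref{thrm:Universal} applies with $B = B_0 \tau^{-2}$, where $B_0 \ge 2$ is an
absolute constant. By Remark~\ref{rmrk:Local} the merit function is a sum of functions of one or two variables, and it has
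one parameter per vertex and one per edge.

\begin{theorem} \label{thrm:MaxCut}
Let Algorithm~\ref{alg:Universal} be applied to problem \eqref{prob:MaxCut} with $\ell_n \equiv \ell$ and
$\delta = \tau^4 / M$, where $M = 410 (B_0 \tau^{-2})^5$. Then for any choice of stationary points one has
\[
  \frac{1}{N} \sum_{n = 0}^{N - 1} \cut(\sign x_n) \ge \alpha_{GW} s_* - 14 \tau \quad \forall N \ge \delta^{-6},
\]
where $\alpha_{GW} = \min_{0 < t \le \pi} 2t / (\pi (1 - \cos t))$.
\end{theorem}

\begin{proof}
Fix $n \ge \delta^{-5}$. Write $(Y_n)_{ij} = \sqrt{w_i w_j} \langle v_i, v_j \rangle$ and $v_i = \| v_i \| u_i$ with unit
vectors $u_i \in \mathbb{R}^d$. By \eqref{eq:NearOptimal} one has
\[
  \sum_i w_i \| v_i - u_i \|^2 \le \sum_i w_i (\| v_i \|^2 - 1)^2 = \rho(Y_n)^2 \le \tau^4.
\]
Hence $\sum_i w_i \| v_i - u_i \| \le \tau^2$ and
\[
  \sum_{i, j} W_{ij} \langle u_i, u_j \rangle \le \langle C, Y_n \rangle + 2 \tau^2 + \tau^4 \le \vartheta_* + 4 \tau.
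\]
Let $g$ be a standard Gaussian vector, $\xi_i = \sqrt{w_i} \langle v_i, g \rangle$, and
$\xi'_i = \sqrt{w_i} \langle u_i, g \rangle$. The vector $\xi$ has the law of $\xi_{Y_n}$, and
\[
  \E |\ell(\xi) - \ell(\xi')| \le \frac{8}{\tau} \sum_i w_i \| v_i - u_i \| \le 8 \tau.
\]
The signs of $\xi'_i$ and $\xi'_j$ differ with probability $\pi^{-1} \arccos \langle u_i, u_j \rangle$, which is at least
$\alpha_{GW} (1 - \langle u_i, u_j \rangle) / 2$ (see \cite{GoemansWilliamson}). Consequently,
$\E \cut(\sign \xi') \ge \alpha_{GW} s_* - 2 \tau$. The probability that $|\langle u_i, g \rangle| < \tau$ is at most
$\tau$. Hence the first inequality in \eqref{eq:Sandwich} yields
\[
  1 - \E \ell(\xi_{Y_n}) \ge \alpha_{GW} s_* - 12 \tau \quad \forall n \ge \delta^{-5}.
\]
The other indices form a fraction of at most $2 \delta \le \tau$ of all $n < N$, and $M \delta \le \tau$. It remains to
apply \eqref{eq:Rounding} and the second inequality in \eqref{eq:Sandwich}.
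\end{proof}

Since $s_* \ge 1/2$, the best of the first $\lceil \delta^{-6} \rceil$ sign vectors is an
$(\alpha_{GW} - 28 \tau)$-approximate maximum cut. The number of iterations is polynomial in $1 / \tau$ and is the same
for all graphs.

\subsection{Classical method of multipliers}
\label{subsect:Classical}

The function $\| G(\cdot) \|^2$ is a polynomial of degree four. The operator $\mathcal{T}_Y$ multiplies its leading part by
$-2$, and the matrix $Y$ enters only the terms of degree at most two, whose averages are determined by second moments.
This suggests that the classical augmented Lagrangian already contains the right augmenting term for the squared
constraint violation. Let us show that this is indeed so. We consider the method given in
Algorithm~\ref{alg:Classical}, in which $\theta = 1$ corresponds to the standard multiplier update.

\begin{algorithm}
\caption{Method of multipliers with local search}
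\label{alg:Classical}

\textbf{Initialization.} Fix $c > 0$, $\theta \in (0, 1]$, $\lambda_0 \in K^*$, and nonnegative tolerances
$\varepsilon_n \to 0$. Set $n = 0$.

\textbf{Step 1. Local search.} Compute any $\varepsilon_n$-stationary point $x_n$ of $\mathscr{L}(\cdot, \lambda_n, c)$.

\textbf{Step 2. Dual step.} Set $\lambda_{n + 1} = (1 - \theta) \lambda_n + \theta \Pi_{K^*}(\lambda_n + c G(x_n))$.
Replace $n$ with $n + 1$ and return to \textbf{Step 1}.
\end{algorithm}

Denote $Z_N = N^{-1} \sum_{n < N} x_n x_n^T$ and $\Gamma_* = \max \{ \Gamma(Y, Z) \mid Y, Z \in \mathcal{Y} \}$.

\begin{theorem} \label{thrm:Classical}
Let $\{ (x_n, \lambda_n) \}$ be any sequence generated by Algorithm~\ref{alg:Classical}. Then the sequence $\{ Z_N \}$ is
bounded. If $Z$ is the limit of a subsequence $\{ Z_{N_k} \}$, then $Z \in \mathcal{Y}$,
$\langle C, Z \rangle \le \vartheta_* + c \Gamma_*$, and
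\begin{equation} \label{eq:Violation}
  \limsup_{k \to \infty} \frac{1}{N_k} \sum_{n = 0}^{N_k - 1} \dist(G(x_n), K)^2
  \le \frac{2}{2 - \theta}\, \E \| G(\xi_Z) - \E G(\xi_Z) \|^2.
\end{equation}
\end{theorem}

\begin{proof}
Put $\widehat{\lambda}_n = \Pi_{K^*}(\lambda_n + c G(x_n))$, $h_n = (\widehat{\lambda}_n - \lambda_n) / c$, and
\[
  \sigma_N^2 = \frac{1}{N} \sum_{n < N} \| h_n \|^2, \quad
  \overline{\varepsilon}_N^2 = \frac{1}{N} \sum_{n < N} \varepsilon_n^2.
\]
By Moreau's decomposition the vector $G(x_n) - h_n$ belongs to $K$ and is orthogonal to $\widehat{\lambda}_n$. In
particular, $\dist(G(x_n), K) \le \| h_n \|$, and $\tr Z_N \le B (1 + \sigma_N)$ by \eqref{eq:B}.

Let $Y \in \mathcal{Y}$. Then $\langle \widehat{\lambda}_n, \mathcal{A} Y - b \rangle \le 0$. Since
$\lambda_{n + 1} = \lambda_n + \theta c h_n$, one has
\[
  \langle \mathcal{A}^* \widehat{\lambda}_n, x_n x_n^T - Y \rangle \ge \langle \widehat{\lambda}_n, h_n \rangle
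  = \frac{\| \lambda_{n + 1} \|^2 - \| \lambda_n \|^2}{2 \theta c} + \frac{c (2 - \theta)}{2} \| h_n \|^2.
\]
Applying Lemma~\ref{lem:Basic} with $\psi = 0$, averaging, and using the Cauchy-Schwarz inequality one obtains
\begin{multline} \label{eq:Averaged}
  \frac{\| \lambda_N \|^2 - \| \lambda_0 \|^2}{2 \theta c N} + \frac{c (2 - \theta)}{2} \sigma_N^2
  + \langle C, Z_N - Y \rangle
  \\
  \le c\, \Gamma(Y, Z_N) + \overline{\varepsilon}_N \big( B + \sqrt{\tr Z_N} \big) \quad \forall Y \in \mathcal{Y}.
\end{multline}
All terms that contain $Z_N$ are $O(1 + \sigma_N)$. Therefore the sequences $\{ \sigma_N \}$, $\{ Z_N \}$, and
$\{ \| \lambda_N \|^2 / N \}$ are bounded. By the convexity of $K$ it follows that
\[
  \rho(Z_N) \le \Big\| \frac{1}{N} \sum_{n < N} h_n \Big\| = \frac{\| \lambda_N - \lambda_0 \|}{\theta c N} \to 0,
\]
that is, $Z \in \mathcal{Y}$. As $\overline{\varepsilon}_N \to 0$, passing to the limit in \eqref{eq:Averaged} gives
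\[
  \frac{c (2 - \theta)}{2} \limsup_{k \to \infty} \sigma_{N_k}^2 + \langle C, Z - Y \rangle \le c\, \Gamma(Y, Z)
  \quad \forall Y \in \mathcal{Y}.
\]
The choice $Y \in \mathcal{Y}_*$ yields the estimate of $\langle C, Z \rangle$. For $Y = Z$ both the objective function and
the penalty parameter cancel out, and with the use of \eqref{eq:Variance} one arrives at \eqref{eq:Violation}.
\end{proof}

\begin{remark}
The factor $2 / (2 - \theta)$ tends to $1$ as $\theta \to 0$, and no method can have a smaller factor in all dimensions.
Let $r = 1$, $d \ge 2$, $f(x) = - \| x \|^2$, $G(x) = x x^T - I$, and let $K$ be the cone of negative semidefinite matrices
in the space of symmetric matrices with the Frobenius norm. Then $\vartheta_* = -d$, and for $Z \in \mathcal{Y}$ the
variance in \eqref{eq:Violation} is equal to $(\tr Z)^2 + \tr Z^2 \le d^2 + d$. On the other hand,
$\dist(G(x), K) = \max\{ \| x \|^2 - 1, 0 \}$. By Jensen's inequality, any collection of points with average objective
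value at most $\vartheta_* + 1$ has mean squared violation at least $(d - 2)^2$.
\end{remark}

Estimate \eqref{eq:Violation} is a bound on fourth moments. It can be turned into an approximation guarantee by truncation,
as in \cite{AlonNaor,CharikarWirth}.

\begin{corollary} \label{crlr:ClassicalMaxCut}
Let Algorithm~\ref{alg:Classical} be applied to problem \eqref{prob:MaxCut}. Put $\gamma = (6 - \theta) / (2 - \theta)$ and
$T = \sqrt{\gamma / 2}$, and let $\widehat{z}_n$ be the projection onto $[-1, 1]^d$ of the vector with coordinates
$x_{ni} / (T \sqrt{w_i})$. Then
\[
  \liminf_{N \to \infty} \frac{1}{N} \sum_{n = 0}^{N - 1} \cut(\widehat{z}_n) \ge \frac{4 - \theta}{6 - \theta}\, s_* - c.
\]
\end{corollary}

\begin{proof}
For $Y, Z \in \mathcal{Y}$ one has $\Gamma(Y, Z) = 2$ and $\tr Z = 1$. With $z_{ni} = x_{ni} / \sqrt{w_i}$ one has
$\sum_i w_i z_{ni}^4 = \| G(x_n) \|^2 + 2 \| x_n \|^2 - 1$. Hence by Theorem~\ref{thrm:Classical}
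\[
  \limsup_{N \to \infty} \frac{1}{N} \sum_{n < N} f(x_n) \le 1 - 2 s_* + 2 c, \quad
  \limsup_{N \to \infty} \frac{1}{N} \sum_{n < N} \sum_i w_i z_{ni}^4 \le \gamma.
\]
Let $u$ be the projection of a vector $z$ onto $[-T, T]^d$. Then $|u_i + u_j| \le |z_i + z_j|$ and
$z_i^2 - u_i^2 \le z_i^4 / (4 T^2)$. Therefore
\[
  u^T W u = \frac{1}{2} \sum_{i, j} W_{ij} (u_i + u_j)^2 - \sum_i w_i u_i^2
  \le z^T W z + \frac{1}{2 \gamma} \sum_i w_i z_i^4.
\]
Applying this inequality with $z = z_n$ and $u = T \widehat{z}_n$ one finds that the lower limit in question is at least
\[
  \frac{1}{2} - \frac{3}{2 \gamma} + \frac{2 s_*}{\gamma} - \frac{2 c}{\gamma}
  \ge \Big( \frac{1}{2} + \frac{1}{2 \gamma} \Big) s_* - c = \frac{4 - \theta}{6 - \theta}\, s_* - c,
\]
where we used the bounds $\gamma \ge 3$ and $s_* \le 1$.
\end{proof}

\begin{remark}
(i)~The function $\cut$ is affine in each coordinate. Hence $\widehat{z}_n$ can be moved to a vertex of the cube, one
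coordinate at a time, without decreasing its value.

(ii)~Smallness of the penalty parameter is essential. For $c > 1$ the point $z = (1, \ldots, 1)$ is a strict local
minimizer of the augmented Lagrangian with multipliers $- \sqrt{w_i}$, since the gradient vanishes and the Hessian in $z$
is equal to $2 W + (4c - 2) \Diag(w) \succ 0$. The method can then stay at the empty cut forever.
\end{remark}

\subsection{Perturbed exponential multiplier method}
\label{subsect:Exponential}

Finally, let $A \ne 0$ be a positive semidefinite $d \times d$ matrix, and consider the problem
\begin{equation} \label{prob:Cube}
  \max \: q(x) := x^T A x \quad \text{subject to} \quad x_i^2 \le 1, \quad i \in \{ 1, \ldots, d \}.
\end{equation}
Its optimal value does not exceed
\[
  V = \max \big\{ \langle A, Y \rangle \bigm| Y \succeq 0, \: Y_{ii} = 1 \enspace \forall i \big\}.
\]
For every matrix $Y$ that is feasible here the coordinates of $\xi_Y$ are standard Gaussian variables. Therefore for a
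separable loss Stein's equation does not depend on $Y$ and can be solved once and for all. The multipliers will supply the
weights of the individual terms.

Put $a = \sqrt{2 / \pi}$ and $\omega(t) = 2 a |t| - a^2 t^2 - a^2$. Let $\zeta$ be the odd function defined for $t \ge 0$
by
\[
  \zeta(t) = a^2 t + 2 a (\mu(t) - 1), \quad \mu(t) = a \int_0^{\infty} e^{- t s - s^2 / 2} \, ds.
\]
One has $\mu(0) = 1$, $- a \le \mu'(t) \le 0$, and $\mu'(t) = t \mu(t) - a$. Consequently, $\zeta \in C^1(\mathbb{R})$ and
\begin{equation} \label{eq:Zeta}
  \zeta'(t) - t \zeta(t) = \omega(t), \quad |\zeta'(t)| \le a^2, \quad |\zeta(t)| \le a^2 |t|
  \quad \forall t \in \mathbb{R}.
\end{equation}
For $\delta \in (0, 1/2]$ and $c = \delta^2$ define
\[
  p(t) = t + \delta \zeta(t), \quad \Psi(t) = 2 \int_1^t e^{c (s^2 - 1)} p(s) \, ds.
\]
The function $\Psi$ is even, belongs to $C^2$, increases with $|t|$ faster than any polynomial, and vanishes for
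$|t| = 1$. Without the term $\delta \zeta$ it would be the exponential penalty $(e^{c(t^2 - 1)} - 1) / c$, and
Algorithm~\ref{alg:Exponential} would be the exponential multiplier method \cite{TsengBertsekas} for problem
\eqref{prob:Cube}.

\begin{algorithm}
\caption{Perturbed exponential multiplier method with local search}
\label{alg:Exponential}

\textbf{Initialization.} Fix $\delta \in (0, 1/2]$ and set $c = \delta^2$, $\lambda_{0i} = \tr A / d$ for all $i$, and
$n = 0$.

\textbf{Step 1. Local search.} Compute any $0$-stationary point $x_n$ (e.g. any local minimizer) of the function
$- q(x) + \sum_{i = 1}^d \lambda_{ni} \Psi(x_i)$.

\textbf{Step 2. Dual step.} Set $\lambda_{(n + 1) i} = \lambda_{ni} e^{c (x_{ni}^2 - 1)}$ for all $i$.
Replace $n$ with $n + 1$ and return to \textbf{Step 1}.
\end{algorithm}

\begin{theorem} \label{thrm:Exponential}
Any sequence generated by Algorithm~\ref{alg:Exponential} satisfies
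\[
  \frac{1}{N} \sum_{n = 0}^{N - 1} q(\sign x_n) \ge \Big( \frac{2}{\pi} - 17 \delta \Big) V
  \quad \forall N \ge \delta^{-4} \ln(4 d^2).
\]
\end{theorem}

\begin{proof}
Within one iteration we write $x = x_n$ and $\nu = \lambda_{n + 1}$, and put
\[
  q_n = q(x), \quad \Lambda_n = \sum_i \nu_i, \quad R_n = \sum_i \nu_i \omega(x_i).
\]
The averages of these quantities over $n < N$ are denoted by $\overline{q}$, $\overline{\Lambda}$, and $\overline{R}$.

\textbf{Part 1. Stationarity.} The first and second order conditions read
\begin{equation} \label{eq:ExpStationarity}
  (A x)_i = \nu_i p(x_i) \quad \forall i, \qquad A \preceq \Diag \big( \nu_i [ p'(x_i) + 2 c x_i p(x_i) ] \big).
\end{equation}
The first of them and \eqref{eq:Zeta} give
\begin{equation} \label{eq:qLower}
  q_n = \sum_i \nu_i x_i p(x_i) \ge \frac{1}{2} \sum_i \nu_i x_i^2.
\end{equation}
Pairing the second one with a matrix at which $V$ is attained one gets $V \le \sum_i \nu_i p'(x_i) + 2 c q_n$. By
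\eqref{eq:Zeta} one has $p' \le 1 + \delta$ and $p'(t) - t p(t) = 1 - t^2 + \delta \omega(t)$. Hence
\begin{gather} \label{eq:Mass}
  V \le (1 + \delta) \Lambda_n + 2 c q_n,
  \\ \label{eq:ExpStein}
  V - q_n + \sum_i \nu_i (x_i^2 - 1) \le \delta R_n + 2 c q_n.
\end{gather}

\textbf{Part 2. Averaging.} The identity matrix is strictly feasible in the definition of $V$. Therefore by semidefinite
duality there exists $\lambda^* \ge 0$ such that $A \preceq \Diag(\lambda^*)$ and $\sum_i \lambda^*_i = V$. Introduce the
relative entropy
\[
  D(\lambda) = \sum_i \Big( \lambda^*_i \ln \frac{\lambda^*_i}{\lambda_i} - \lambda^*_i + \lambda_i \Big) \ge 0,
\]
where $0 \ln 0 = 0$. Since $\tr A \le V \le d \tr A$, one has $\lambda^*_i / \lambda_{0i} \le d^2$ and
\begin{equation} \label{eq:InitialEntropy}
  D(t \lambda_0) \le V \ln(4 d^2) \le c \delta^2 N V \quad \text{for } t \in \{ 1/4, 1 \}.
\end{equation}
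The inequalities $q_n \le \sum_i \lambda^*_i x_i^2$ and
$\nu_i - \lambda_{ni} = \nu_i (1 - e^{- c (x_i^2 - 1)}) \le c \nu_i (x_i^2 - 1)$ imply that
\begin{equation} \label{eq:EntropyStep}
  D(t \lambda_{n + 1}) - D(t \lambda_n) \le c (V - q_n) + c t \sum_i \nu_i (x_i^2 - 1) \quad \forall t > 0.
\end{equation}
For $t = 1/4$ the right-hand side is at most $c (V - q_n / 2)$ by \eqref{eq:qLower}. Summing over $n < N$ and using
\eqref{eq:InitialEntropy} one obtains $\overline{q} \le 2 (1 + \delta^2) V \le 3 V$. For $t = 1$ the right-hand side of
\eqref{eq:EntropyStep} is at most $c (\delta R_n + 2 \delta^2 q_n)$ by \eqref{eq:ExpStein}, and the same summation gives
$\delta \overline{R} + 2 \delta^2 \overline{q} \ge - \delta^2 V$. Together with \eqref{eq:Mass} these bounds yield
\begin{equation} \label{eq:Averages}
  \overline{q} \le 3 V, \quad \overline{R} \ge - 7 \delta V, \quad
  \overline{\Lambda} \ge \frac{1 - 6 \delta^2}{1 + \delta} V \ge (1 - 4 \delta) V.
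\end{equation}

\textbf{Part 3. Signs of the iterates.} Let $s = \sign x$. As in \cite{Rietz}, we use the inequality $q(s - a x) \ge 0$.
Along with \eqref{eq:ExpStationarity} it gives
\[
  q(s) \ge 2 a s^T A x - a^2 q(x) = \sum_i \nu_i \big( x_i + \delta \zeta(x_i) \big) (2 a s_i - a^2 x_i).
\]
Here $x_i (2 a s_i - a^2 x_i) = \omega(x_i) + a^2$. Since $2 a^4 < 1$, one also has
\[
  |\zeta(x_i)|\, |2 a s_i - a^2 x_i| \le a^2 (2 a |x_i| + a^2 x_i^2) \le a^2 + x_i^2.
\]
Hence by \eqref{eq:qLower}
\[
  q(\sign x_n) \ge R_n + a^2 (1 - \delta) \Lambda_n - 2 \delta q_n.
\]
In view of \eqref{eq:Averages}, the average of the right-hand side is at least
$(a^2 (1 - 5 \delta) - 13 \delta) V \ge (a^2 - 17 \delta) V$.
\end{proof}

\begin{remark}
Algorithm~\ref{alg:Exponential} keeps only $d$ primal variables and $d$ multipliers. For comparison, a second order
stationary point of the factorization with two coordinates per variable, followed by the best hyperplane cut, guarantees
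only the ratio $4 / \pi^2$ \cite{SharpCurvature}. The constant $2 / \pi$ cannot be increased by any polynomial time
algorithm, unless $\mathrm{P} = \mathrm{NP}$ \cite{BrietRegevSaket}.
\end{remark}

\section{Concluding remarks}

We showed that, for quadratic problems with a bounded semidefinite relaxation, primal-dual augmented Lagrangian methods do
not need global solution of subproblems in order to have global guarantees. With a suitable augmenting term, arbitrary
local minimizers are on average as good as Gaussian rounding. The classical augmented Lagrangian has this property, up to
the factor $2 / (2 - \theta)$, for the squared constraint violation.

The regime in which this happens lies outside the scope of the universal convergence theorem \cite{Dolgopolik}, whose main
hypothesis is the decay of the infeasibility measure. If $\vartheta_* + c \Gamma_*$ is less than the optimal value of
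$(\mathcal{P})$, then by Theorem~\ref{thrm:Classical} this measure cannot tend to zero. The usual reaction would be to
increase the penalty parameter. Our results show that the oscillating iterates obtained before such an increase are worth
rounding and keeping.

Let us also state the limitations. The data must be quadratic. The guarantees concern the average, and hence the best,
iterate rather than the last one. We counted only outer iterations and made no attempt to optimize the dependence on the
accuracy, which in Theorem~\ref{thrm:MaxCut} is far from practical. We do not know whether the ratios in
Corollary~\ref{crlr:ClassicalMaxCut} are sharp, or whether the ratio $\alpha_{GW}$ can be reached with a separable
augmenting term.

\end{document}
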